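\documentclass[a4paper,11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\q}{\mathopen?}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fM}{\mathfrak M}
\newcommand{\ZZ}{\mathbb Z}

\title{The Answers to Chain Questions, at Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partition semantics of Groenendijk and Stokhof, a sentence answers a
question if the extension of the question fixes its truth value. Shan and
ten Cate showed that every answer is equivalent to a \emph{development}, a
formula assembled from instances of the question. For example,
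\emph{Everyone is a friend of a friend of someone} is a development of
\emph{Who is a friend of a friend of whom?} Their theorem does not say how
long the development must be.

We settle this for every \emph{chain question}, which asks for a composition
of binary relations, in a relational first order language with equality and
with empty context. If some relation occurs exactly once in the chain, all
answers have developments of linear length. Otherwise the worst-case length
grows like the busy beaver function, and the theorem fails over finite
domains. Even with infinite conjunctions and all monadic generalized
quantifiers, the number of variables needed then has no computable bound.
If domains may vary between worlds, the same two alternatives occur, but the
hard chains are exactly the proper powers. The question above is hard in
both settings.
\end{abstract}

\section{Answers and their developments}

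According to \citet{gs}, a question divides the possible worlds into cells.
If $\phi$ is a first order formula, two worlds lie in the same cell of the
question $\q\phi$ when $\phi$ holds of the same tuples in both. An answer,
in the sense that \citet{groenendijk} calls licensing, is a sentence that
never splits a cell. We recall these notions here and introduce the quantity
to be measured.

We use a first order language with equality ($\approx$) and no function
symbols. No assertions are assumed as common ground, so a world is an
arbitrary structure.

\begin{definition}[Answers]
A sentence $\psi$ is an \emph{answer} to $\q\phi$ if any two structures with
the same domain, in which $\phi$ defines the same relation, agree on $\psi$.
It is a \emph{strong answer} if this holds even for structures with
different domains.
\end{definition}

\noindent
The first notion is that of \citet{sc}, whose models have constant domains.
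The second is answerhood in the varying domain semantics of
\citet[Sect.~1.2]{cs}. Thus \emph{Everyone left} ($\forall x\,Lx$) is an
answer to \emph{Who left?} ($\q Lx$), and \emph{Someone left}
($\exists x\,Lx$) is a strong answer.

\begin{definition}[Development]
A \emph{development} of $\phi$ is a sentence obtained by boolean connectives
and quantifiers from identity statements and from instances of $\phi$, where
an instance substitutes variables for the free variables of $\phi$.
\end{definition}

\noindent
Using Craig interpolation, \citet[Corollary~1]{sc} proved that a sentence is
an answer to $\q\phi$ if and only if it is equivalent to a development of
$\phi$. They proposed this as a basis for question answering by symbolic
manipulation. A system that speaks only in developments can indeed say
everything relevant, but it may have to say it at greater length.

\begin{definition}[Cost]
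Write formulas as strings over a fixed finite alphabet. Let $d_\phi(n)$ be
the least number such that every answer to $\q\phi$ of length at most $n$ is
equivalent to a development of length at most $d_\phi(n)$. Define
$d^{\mathrm s}_\phi(n)$ in the same way for strong answers.
\end{definition}

The characterization gives only a very weak bound on the cost. Fix a
universal Turing machine $U$ on binary strings: for every machine $M$ there
is a prefix $p$ such that $U$ halts on $ps$ iff $M$ halts on $s$, and takes
at least as many steps. The \emph{busy beaver} function $\BB(n)$ is the
greatest running time of $U$ on a halting input of length at most $n$. It
eventually exceeds every computable function. Consider a machine that, given
$\psi$, searches for a development together with a proof of its equivalence
to $\psi$, and prints the development. It halts on every answer. Hence, for
some constant $c$,
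\begin{equation}\label{e:upper}
d^{\mathrm s}_\phi(n)\le d_\phi(n)\le\BB(cn).
\end{equation}
Say that a function $f$ has \emph{busy beaver growth} if there is a $c$ with
$\BB(\lfloor n/c\rfloor)\le f(n)\le\BB(cn)$ for all large $n$.

Interpolants in general have no computable size bound, but the known
examples use theories designed for the purpose (see
Section~\ref{s:comparing}). Can \eqref{e:upper} be improved for a fixed,
everyday question? For one familiar family of questions we can say exactly
when it can, and by how much.

\section{A classification of chain questions}

\begin{definition}[Chain question]
Let $w=R_1\cdots R_k$ be a nonempty word of binary predicate symbols, not
necessarily distinct. Its \emph{chain question} is $\q\phi_w$, where
\[
\phi_w(x,y)=\exists z_1\ldots\exists z_{k-1}
(R_1xz_1\land R_2z_1z_2\land\dots\land R_kz_{k-1}y).
\]
We write $d_w$ and $d^{\mathrm s}_w$ for its costs. The word $w$ is a
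\emph{proper power} if $w=u^r$ for some word $u$ and some $r\ge2$.
\end{definition}

\noindent
Throughout, $V$ is the relation defined by $\phi_w$, and products of
relations are compositions, read from left to right. A development is then a
first order sentence about the directed graph $V$.

\begin{theorem}[Constant domains]\label{t:constant}
\leavevmode
\begin{enumerate}
\item[(a)] If some symbol occurs exactly once in $w$, then $d_w(n)=O(n)$.
\item[(b)] Otherwise $d_w$ has busy beaver growth.
\end{enumerate}
\end{theorem}

\begin{theorem}[Varying domains]\label{t:varying}
\leavevmode
\begin{enumerate}
\item[(a)] If $w$ is not a proper power, then $d^{\mathrm s}_w(n)=O(n)$.
\item[(b)] Otherwise $d^{\mathrm s}_w$ has busy beaver growth.
\end{enumerate}
\end{theorem}

\noindent
There are thus three kinds of chain question. To illustrate them, read $R$
as \emph{friend} and $S$ as \emph{parent}, with no constraints on either.
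\begin{center}\small
\begin{tabular}{llll}
\emph{Who is a friend of \dots} & $w$ & $d_w$ & $d^{\mathrm s}_w$\\ \hline
\emph{a parent of whose friend?} & $RSR$ & linear & linear\\
\emph{a friend of whose grandparent?} & $RRSS$ & busy beaver & linear\\
\emph{a friend of whom?} & $RR$ & busy beaver & busy beaver
\end{tabular}
\end{center}

We begin with the upper bounds, which are easy. In each case we construct
from $V$ a standard world in the same cell and evaluate the answer there.

\begin{proof}[Proof of Theorem~\ref{t:constant}(a)]
Let $R$ occur exactly once in $w$, and let $\psi$ be an answer. Given a
structure $\fM$, obtain $\fM'$ by reinterpreting $R$ as $V$, the other
symbols of $w$ as identity, and all remaining predicates as empty. Then
$\phi_w$ still defines $V$, so $\fM$ and $\fM'$ agree on $\psi$. Hence
$\psi$ is equivalent to the development obtained by replacing each atom
$Rxy$ by $\phi_w(x,y)$, each atom with another symbol of $w$ by the
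corresponding identity statement, and each atom with any other predicate by
$\exists x\,\neg(x\approx x)$. This increases the length by a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:varying}(a)]
By the previous proof we may assume $k\ge2$. Let $\psi$ be a strong answer.
The \emph{field} of $V$ is the set of elements that occur in its pairs. For
$V\ne\emptyset$, build a structure $\fM(V)$ from the field by adding, for
each $(a,b)\in V$, a path
\[
a,\ (a,b,1),\ \dots,\ (a,b,k-1),\ b
\]
with new inner elements and with edges labeled $R_1,\dots,R_k$. There are no
other facts. Any path labeled $w$ that starts at an element $(a,b,i)$ shows
that $w$ equals its rotation by $i$ letters, which makes $w$ a proper power.
So the only paths labeled $w$ are those we added, and $\phi_w$ defines $V$
in $\fM(V)$. Therefore $\fM\models\psi$ iff $\fM(V)\models\psi$.

If $\fM$ has at least two elements, we can describe $\fM(V)$ inside it.
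Consider a tuple $(a,b,z_1,\dots,z_{k-1})$ in which exactly $i$ of the $z$'s
equal $a$. It represents $(a,b,i)$ if $i>0$ and $Vab$. It represents $a$ if
$i=0$, $a=b$, and $a$ is in the field. Fixed formulas in $V$ and $\approx$
express that a tuple represents an element, that two tuples represent the
same element, and that they represent elements joined by an edge with a
given label. Replace each variable of $\psi$ by $k+1$ variables, and
translate its quantifiers and atoms by these formulas. The result is a
development of linear length.

This leaves the case $V=\emptyset$ and the case of a one-element domain with
$V\neq\emptyset$. Each is recognized by a fixed development, and $\psi$ has
a constant truth value in each. A case distinction of constant length
finishes the proof.
\end{proof}

The lower bounds survive a considerable enrichment of the ways in which
answers compose. A \emph{monadic generalized quantifier} binds one variable
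in each of finitely many formulas, and its value depends only on the
isomorphism type of the domain together with the sets so defined. Examples
are \emph{some}, \emph{most}, and \emph{an even number of}.

\begin{definition}[Generalized development]
A \emph{generalized development of width $q$} is a sentence about $V$ and
$\approx$ with at most $q$ distinct variables, built using negation, finite
or infinite conjunctions, and arbitrary monadic generalized quantifiers. As
before, $V$ is read as $\phi_w$.
\end{definition}

\noindent
An ordinary development of length at most $q$ is equivalent to one of these.
Below, the qualification \emph{over finite domains} means that all
structures in the relevant definition are required to be finite.

\begin{theorem}\label{t:lower}
Suppose that no symbol occurs exactly once in $w$.
\begin{enumerate}
\item[(a)] There is a constant $c$ such that, whenever $U$ halts on an input
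$s$ after $t$ steps, $\q\phi_w$ has an answer of length at most $c(|s|+1)$,
with at most $c$ variables, that is equivalent to no generalized development
of width $t$, even over finite domains.
\item[(b)] Over finite domains, $\q\phi_w$ has an answer that is equivalent
to no generalized development of any finite width.
\end{enumerate}
If $w$ is a proper power, both parts hold with strong answers.
\end{theorem}

Theorems~\ref{t:constant}(b) and~\ref{t:varying}(b) follow. For large $n$,
apply part~(a) to an input of length at most $\lfloor n/2c\rfloor$ with
running time $\BB(\lfloor n/2c\rfloor)$. The answer has length at most $n$,
and all its developments are longer than that running time. The matching
upper bound is \eqref{e:upper}.

Moreover, $\fM'$ and $\fM(V)$ are finite when $\fM$ is, so the two proofs
above also work over finite domains. Together with part~(b), this gives the
following.

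\begin{corollary}
Over finite domains, every answer to $\q\phi_w$ is equivalent to a
development iff some symbol occurs exactly once in $w$. Over finite domains,
every strong answer is equivalent to a development iff $w$ is not a proper
power.
\end{corollary}

\section{Short answers with long developments}

We now prove Theorem~\ref{t:lower}. An answer may mention the factors
$R_1,\dots,R_k$, whereas a development sees only their product $V$. We
construct graphs $V$ that conceal a parity bit, following \citet{cfi}. The
bit is easy to read once we have selected one element from each of certain
pairs, and all selections give the same result. The main task is to ensure
that \emph{every} factorization of $V$ along $w$ defines a selection. A
sentence that reads the bit in this way is an answer, although $V$ itself
offers no selection. Finally, a computation recorded in $V$ forces the
domain to be finite while allowing it to be very large.

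\subsection{What a repeated factor reveals}

Call a relation $V$ on a finite set $D$ \emph{plain} if it is reflexive and
each of its strongly connected components is a single node or a
\emph{cycle}. Here a cycle is a set of $\ell\ge3$ nodes $x_i$
($i\in\ZZ_\ell$) on which $V$ consists of the loops and the edges
$x_i\to x_{i+1}$. Write $x\sim y$ if $x$ and $y$ lie in the same component.

Suppose that $V=B_1\cdots B_k$, where all $B_i$ are relations on $D$. For
each \emph{level} $i=0,\dots,k$, let $B_{\le i}=B_1\cdots B_i$ and
$B_{>i}=B_{i+1}\cdots B_k$, the empty product being identity. Put
\begin{equation}\label{e:lambda}
\lambda_i(x,z)\quad\text{iff}\quad
B_{\le i}\,xz\land\exists y\,(B_{>i}\,zy\land y\sim x).
\end{equation}
Level $i$ is \emph{early} for a cycle $C$ if there is no $z$ such that
$\lambda_i(x,z)$ holds for two different $x\in C$.

\begin{lemma}\label{l:factor}
Let $V=B_1\cdots B_k$ be plain. Each cycle $C$ has a \emph{position}
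$j\in\{1,\dots,k\}$ such that its early levels are exactly $0,\dots,j-1$. If
$j'\ne j$ and $B_{j'}=B_j$, then
\begin{equation}\label{e:bijection}
\{\,(x,x')\in C\times D\mid
\exists z\,(\lambda_{j-1}(x,z)\land\lambda_{j'-1}(x',z))\,\}
\end{equation}
is a bijection from $C$ onto a different cycle.
\end{lemma}

\begin{proof}
For a component $C$, let $C^i$ be the set of all $z$ with $\lambda_i(x,z)$
for some $x\in C$. The \emph{box} of $z\in C^i$ at level $i$ is the nonempty
set
\[
\{x\in C\mid B_{\le i}\,xz\}\times\{y\in C\mid B_{>i}\,zy\}.
\]
At each level, the union of these boxes is $V\cap C^2$. The sets $C^i$ for
different components are disjoint, because a common element would give
$V$-edges in both directions between the components.

First we count. View $V\cap C^2$ as a bipartite graph between a left and a
right copy of $C$. If $C$ is a cycle with $\ell$ nodes, this graph is a
polygon with $2\ell\ge6$ edges. A box is a complete bipartite subgraph of
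it. So a box is a single edge, or the two edges at a left vertex (a
\emph{row}), or the two edges at a right vertex (a \emph{column}). It
follows that $|C^i|\ge|C|$. The same holds for a single node, because of its
loop. Since the sets $C^i$ are disjoint subsets of $D$, they must partition
$D$, and $|C^i|=|C|$ for every $C$.

For a cycle, then, the $\ell$ boxes at each level are disjoint rows or
columns. Their centers are $\ell$ pairwise nonadjacent vertices of the
polygon, so the boxes are all the rows or all the columns. In the first case
the level is early, and $\lambda_i$ restricts to a bijection from $C$ to
$C^i$. In the second case it is not early. Level $0$ has rows and level $k$
has columns.

Next we describe the \emph{block} $B_i\cap(C^{i-1}\times C^i)$ of a cycle
$C$. Let $z\in C^{i-1}$ have box $I\times J$ and let $z'\in C^i$ have box
$I'\times J'$. If $B_izz'$, then $I\subseteq I'$ and $J'\subseteq J$, so the
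boxes meet. Conversely, suppose that $(x,y)$ lies in both boxes. By
disjointness of the boxes at each level, a path from $x$ to $y$ through the
factors must visit $z$ at level $i-1$ and $z'$ at level $i$. Thus $B_izz'$
iff the boxes meet. The inclusion $I\subseteq I'$ shows that a level of
columns is never followed by a level of rows, so the position $j$ exists.
The block is a perfect matching if $i\ne j$, and a polygon with $2\ell$
edges if $i=j$. The block of a single node is a single edge.

Let $B_i^\circ$ be the union of the blocks of all components. We claim that
$B_i^\circ$ is the union of all permutations of $D$ contained in $B_i$.
Every edge of a block lies in a perfect matching of that block, which gives
one inclusion. For the other, number the components so that no $V$-edge
leads to a smaller number. Let $h_i(z)$ be the number of the component $C$
with $z\in C^i$. Then $B_izz'$ implies $h_{i-1}(z)\le h_i(z')$. If
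$\pi\subseteq B_i$ is a permutation, then
$\sum_z h_{i-1}(z)=\sum_z h_i(\pi z)$, because $|C^{i-1}|=|C^i|$ for all $C$.
So equality holds term by term, and $\pi\subseteq B_i^\circ$.

By the claim, $B_j=B_{j'}$ implies $B_j^\circ=B_{j'}^\circ$. The polygons in
this bipartite graph are the blocks of the cycles with position $j$, and
they are also the blocks of the cycles with position $j'$. Hence
$C^{j-1}=(C')^{j'-1}$ for some cycle $C'$ with position $j'$. In particular,
$C'\ne C$. Level $j-1$ is early for $C$ and level $j'-1$ is early for $C'$,
so \eqref{e:bijection} is a bijection from $C$ to $C'$.
\end{proof}

\subsection{Graphs that have roots}

We need plain graphs that carry information and that actually occur as
extensions of $\phi_w$. Consider structures $\fA$ with an irreflexive binary
relation $\Succ$ and further binary relations $Q_1,\dots,Q_m$. Unary
relations can be included among the $Q_i$ as sets of loops. A
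\emph{marking} of $\fA$ is a subset $P$ of its domain.

\begin{definition}[Code]
The graph $H(\fA,P)$ has the elements of $\fA$ as its \emph{core} nodes,
with the edges of $\Succ$ between them. To these we add:
\begin{enumerate}
\item for each element $a$, two new nodes (its \emph{leaves}), with an edge
from $a$ to each;
\item for each element $a$, three new nodes $a_1,a_2,a_3$ (its \emph{flag}),
with edges $a_1\to a$ and $a_1\to a_2\to a_3$, and with the \emph{shortcut}
$a_1\to a_3$ iff $a\in P$;
\item for each $i$ and each $(a,b)\in Q_i$, a directed path of $i+3$ new
nodes, with an edge from its first node to $a$ and from its last node to $b$;
\item a loop at every node.
\end{enumerate}
\end{definition}

\noindent
Ignoring loops, the core nodes are exactly the nodes with edges to two
sinks. When they and their leaves are removed, the graph falls into flags
and paths, whose kinds are distinguished by their sizes. So fixed first
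order formulas define $(\fA,P)$ inside its code.

Furthermore, a single sentence axiomatizes the graphs isomorphic to codes,
finite or infinite. It says that the graph is reflexive, that each node
outside the core belongs to one of these finitely many kinds of attachment
with exactly the prescribed edges, that each core node has two leaves and
one flag, and that no two paths record the same fact.

Coding preserves finiteness and disjoint unions. The strongly connected
components of a code, other than single nodes, are those of $\Succ$.

\begin{lemma}\label{l:root}
Let $k\ge2$, and let $P$ and $P'$ be any markings of $\fA$. The disjoint
union of $H(\fA,P)$ and $k-1$ copies of $H(\fA,P')$ equals $T^k$ for some
relation $T$ on its nodes.
\end{lemma}

\begin{proof}
The two codes have the same set $\Omega$ of nodes. We define reflexive
relations $X$ and $Y$ on $\Omega$ whose union is $H(\fA,\emptyset)$. The two
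edges within each flag are assigned as follows, and all other edges that are
not loops go to $X$ alone.
\begin{center}
\begin{tabular}{l|cc}
 & $a_1\to a_2$ & $a_2\to a_3$\\ \hline
$a\notin P\cup P'$ & $X$ & $X$\\
$a\in P\setminus P'$ & $X$ & $Y$\\
$a\in P'\setminus P$ & $Y$ & $X$\\
$a\in P\cap P'$ & both & both
\end{tabular}
\end{center}
By reflexivity, $XY$ and $YX$ both contain $X\cup Y$. Loops aside, the two
edges within a flag compose with no edges except each other. So the only
additional pairs in either product are shortcuts, and the table gives
$XY=H(\fA,P)$ and $YX=H(\fA,P')$.

Now take copies of $\Omega$ indexed by $\ZZ_k$. Let $T$ lead from each copy
to the next: by $X$ from copy $0$, by $Y$ from copy $k-1$, and by identity
from the others. Then $T^k$ is $XY$ on copy $0$ and $YX$ on each other copy.
\end{proof}

\subsection{An answer that reads a parity}

We now choose the structures to be coded. They include a fixed finite list
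of \emph{clock} relations, whose role is explained in
Section~\ref{s:clock}.

\begin{definition}[Frame]
A \emph{frame} has elements of five disjoint sorts.
\begin{description}
\item[Numbers] $1,\dots,N$, with their order and arbitrary binary clock
relations. Some numbers are designated as \emph{vertices}, and a nonempty
set of numbers $e\ge2$ as \emph{edges}. Each edge has two distinct vertices
as endpoints.
\item[Sets] All sets of numbers, with the membership relation.
\item[Feet] $(e,b)$, for each edge $e$ and $b\in\ZZ_2$, linked to $e$.
\item[Corners] $(v,f)$, for each vertex $v$ and each function $f$ from the
edges at $v$ to $\ZZ_2$, linked to $v$ and to the feet $(e,f(e))$.
\item[Beads] $(e,b,i)$, for each foot $(e,b)$ and $1\le i\le e$, linked to
that foot and to $i$. The relation $\Succ$ leads from $(e,b,i)$ to
$(e,b,i+1)$ if $i<e$, and from $(e,b,e)$ to $(e,b+1,1)$.
\end{description}
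The relations $Q_i$ are the sorts, the links, the other relations just
listed apart from $\Succ$, and the relation holding between all elements of
the frame.
\end{definition}

\noindent
No relation tells which foot of an edge has $b=0$. The beads of an edge $e$
form a $\Succ$-cycle of length $2e\ge4$, so different cycles in one frame
have different lengths.

There is a sentence $\gamma$ whose models with finitely many numbers are
exactly the frames, up to isomorphism. For sets, it requires extensionality,
an empty set, and closure under adding a number. For corners, it requires
that each belongs to one vertex and is linked to just one foot of each edge
at that vertex and to no other feet, that these data determine the corner,
that every vertex has a corner, and that corners are closed under changing
one foot. The remaining clauses of the definition are directly first order.

We use two kinds of marking, both first order definable. A \emph{bead
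marking} consists of exactly one bead for each edge. A \emph{parity marking}
consists of corners, and contains exactly one of any two corners of a vertex
that differ in a single foot. The parity markings of a frame are thus the
sets
\[
P_\rho=\Bigl\{\,(v,f)\Bigm|\rho(v)+\sum_{e\text{ at }v}f(e)=1\,\Bigr\},
\]
where $\rho$ maps the vertices to $\ZZ_2$.

A \emph{selection} picks one foot of each edge, and thereby one corner at
each vertex. Since each edge has two endpoints, the number of selected
corners in $P_\rho$ is congruent to $\sum_v\rho(v)$ modulo $2$, whatever the
selection. We call the marking \emph{even} or \emph{odd} accordingly.

Let $k\ge2$, and let $\mu$ be a sentence about the order and the clock
relations. Write $\alpha_{k,\mu}$ for the following statement about $V$:
\begin{quote}
$V$ is isomorphic to the code of a disjoint union of $k$ marked models of
$\gamma$, in each of which the numbers satisfy $\mu$. One of them, the
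\emph{main} one, has a parity marking, and the others have bead markings.
\end{quote}
This is first order, because the parts of the union are the equivalence
classes of one of the $Q_i$. We do not require the parts to be isomorphic.

\begin{lemma}\label{l:read}
Suppose that no symbol occurs exactly once in $w$. There is a sentence
$\beta_w$ in the symbols of $w$ with the following property. For all $k\ge2$
and $\mu$, and every finite structure whose graph $V$ satisfies
$\alpha_{k,\mu}$, the sentence $\beta_w$ is true iff the main marking is even.
\end{lemma}

\begin{proof}
Such a graph is plain, and $x\sim y$ holds iff $x$ and $y$ are equal or are
beads of the same edge. Apply Lemma~\ref{l:factor} to the factorization of
$V$ given by $w$. The relations \eqref{e:lambda}, and hence the positions of
the cycles, are defined by formulas that depend only on $w$. For each index
$j$ of $w$, fix another index $j'$ carrying the same symbol.

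Let $e$ be an edge of the main frame, and let its cycle have position $j$.
Then \eqref{e:bijection} defines a bijection from this cycle to another of
the same length. The other cycle cannot be in the main frame, so it contains
exactly one marked bead. Take the preimage of that bead and select the foot
to which it is linked. A disjunction over $j$ thus defines a selection in
the main frame.

We can now define the set $W$ of vertices whose selected corner is marked.
It has even size iff it is empty or some set of numbers contains its least
element, omits its greatest, and contains exactly one of any two consecutive
elements of $W$. All sets of numbers are elements of the frame, so this is a
first order statement. Let $\beta_w$ be that statement.
\end{proof}

For such a word $w$, with $k=|w|$, define
\begin{equation}\label{e:psi}
\psi_\mu=\alpha_{k,\mu}\land\beta_w .
\end{equation}
By Lemma~\ref{l:read}, its truth value in a finite structure depends only on
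the domain and $V$. So $\psi_\mu$ is an answer over finite domains. If $\mu$
has only finite models, then $\alpha_{k,\mu}$ is false on every infinite
domain, and $\psi_\mu$ is an answer without qualification.

When $w=u^r$ with $r\ge2$, a variant of \eqref{e:psi} gives strong answers.
Let $F$ be the field of $V$, let $G$ be the relation defined by $\phi_u$,
and let $G_F=G\cap F^2$. Take a single symbol $R$, and let $\psi'_\mu$ say
that
\begin{equation}\label{e:strong}
F\ne\emptyset,\qquad (F,V)\models\alpha_{k,\mu},\qquad
(F,G_F)\models\beta_{R^r}.
\end{equation}
Suppose that the first two conditions hold, so that $V=G^r$ is reflexive on
$F$. Let $z$ lie on a $G$-path of length $r$ from $x$ to $y$. Then $y\in F$,
so a $G$-path of length $r$ leads from $y$ to itself. It follows that some
$G$-path of length $r$ starts at $z$, whence $z\in F$. Therefore
$(G_F)^r=V$. If $F$ is finite, Lemma~\ref{l:read} for the word $R^r$ shows
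that the third condition holds iff the main marking is even, which depends
on $V$ alone. So $\psi'_\mu$ is a strong answer over finite domains, and a
strong answer without qualification if $\mu$ has only finite models.

\subsection{Developments cannot read the parity}

Fix $q$, and let $\fA$ be a frame whose vertices and edges form a complete
graph on $2q+3$ vertices. Such a frame can be built on any $N\ge(2q+3)^2$
numbers, with any clock relations. Fix a bead marking $P'$. Let $V_\rho$ be
the disjoint union of $H(\fA,P_\rho)$ and $k-1$ copies of $H(\fA,P')$. All
these graphs have the same nodes. Write $\delta_v$ for the function that is
$1$ at the vertex $v$ and $0$ elsewhere, and fix a vertex $o$. The main
marking is even in $V_0$ and odd in $V_{\delta_o}$.

The next lemma is the argument of \citet{cfi}, in the form with bijections
due to \citet{hella}. We give it in full for our graphs.

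\begin{lemma}\label{l:blind}
The graphs $V_0$ and $V_{\delta_o}$ satisfy the same generalized
developments of width $q$.
\end{lemma}

\begin{proof}
For a set $E$ of edges of the frame, exchanging the two feet of each edge in
$E$ extends to an automorphism of $\fA$ that fixes numbers and sets. Let
$\sigma_E$ be the induced permutation of the nodes of the main code,
extended by identity on the other codes. Then
$\sigma_E\sigma_{E'}=\sigma_{E\triangle E'}$. Moreover, $\sigma_E$ is an
isomorphism from $V_0$ to $V_{\partial E}$, where $\partial E(v)$ is the
number of edges of $E$ at $v$, modulo~$2$.

We give each node a \emph{support} of at most two vertices. In the main
frame, a corner has its vertex as support, a foot or bead has the smaller
endpoint of its edge, and numbers and sets have empty support. A node of a
leaf, flag, or path has the union of the supports of the elements for which
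it was added. Nodes of the other codes have empty support. Every $\sigma_E$
preserves supports. If $e$ joins $v$ and $v'$, then $\sigma_{\{e\}}$ fixes
all nodes whose support avoids both $v$ and $v'$.

Call a pair $(g,g')$ of assignments to the $q$ variables \emph{good} if
there are $E$ and $v$ such that
\[
g'=\sigma_E\circ g,\qquad \partial E=\delta_o+\delta_v,
\]
and $v$ is not in the support of any value of $g$. Good pairs exist: take
values of empty support, $E=\emptyset$, and $v=o$. We show by induction that,
for every good pair, a formula holds in $V_0$ under $g$ iff it holds in
$V_{\delta_o}$ under $g'$.

The graphs $V_{\partial E}$ and $V_{\delta_o}$ differ only in the flags of
the corners of $v$, and these flags contain no value of $g'$. This settles
atomic formulas. Negations and conjunctions are immediate.

For quantifiers, we define a map $\pi$ on the nodes. If $v$ is not in the
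support of $x$, put $\pi x=\sigma_Ex$. Otherwise let $v'$ be the least vertex
outside the supports of $x$ and of the values of $g$. These supports cover
at most $2q+2$ vertices, so $v'$ exists. Let $e$ join $v$ and $v'$, and put
$\pi x=\sigma_{E\triangle\{e\}}x$. On the nodes with any given support, $\pi$
agrees with a single support-preserving permutation. Hence $\pi$ is a
permutation.

For every variable $\xi$ and node $x$, the pair
$(g[\xi\mapsto x],\,g'[\xi\mapsto\pi x])$ is good, as witnessed by $E,v$ in
the first case and by $E\triangle\{e\},v'$ in the second. By the induction
hypothesis, $\pi$ maps each set defined by an argument of the quantifier
under $g$ onto the corresponding set under $g'$. So the quantifier takes the
same value on both sides.
\end{proof}

\subsection{Setting the clock}\label{s:clock}

It remains to choose $\mu$, for which we use the method of
\citet{trakhtenbrot}. Fix a deterministic machine $M$ with a one-way
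infinite tape that reads its whole input $s$ and then simulates $U$ on it.
If $U$ halts after $t$ steps, $M$ runs for at least $(2t+3)^2$ further steps
and halts. There is one clock relation $K_a$ for each possible content $a$
of a tape cell, including the state if the head is there. We read $K_aij$ as
saying that cell $j$ has content $a$ at time $i$.

Let $\mu_s$ say that the order is linear and discrete with endpoints, that
each cell has exactly one content at each time, that the first configuration
is the initial one for $s$, that successive configurations follow the table
of $M$, and that a halting state occurs at the last time and at no other.
Only the description of the input depends on $s$. By reusing variables in
it, we can write $\mu_s$ with length $O(|s|+1)$ and a fixed number of
variables.

Suppose that $M$ halts on $s$ after $t'$ steps. Its computation gives a
model of $\mu_s$ with $t'+1$ elements. In any model with at least that many
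elements, the first $t'+1$ configurations follow the actual computation, so
element number $t'+1$ is the last. Thus all models of $\mu_s$ are finite.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For (a), take $\mu=\mu_s$. Then $\psi_\mu$ is an answer, with length
$O(|s|+1)$ and a number of variables independent of $s$. Since $\mu$ has a
model with at least $(2t+3)^2$ elements, we can build the graphs $V_0$ and
$V_{\delta_o}$ for $q=t$ and $k=|w|$ on that model. Both satisfy
$\alpha_{k,\mu}$.

By Lemma~\ref{l:root}, each of the two graphs has a $k$th root. Interpreting
every symbol of $w$ as that root, we obtain finite structures in which
$\phi_w$ defines $V_0$ and $V_{\delta_o}$, respectively. By
Lemma~\ref{l:read}, $\psi_\mu$ is true in the first and false in the second.
By Lemma~\ref{l:blind}, no generalized development of width $t$ separates
them.

For (b), take $\mu$ to be a tautology. Then $\psi_\mu$ is an answer over
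finite domains, and the same argument applies to it for every $q$. If $w$ is
a proper power, use $\psi'_\mu$ from \eqref{e:strong} in both parts.
\end{proof}

\section{Comparing lower bounds}\label{s:comparing}

Passing from an answer to a development is a case of making an implicit
definition explicit. Passing from a strong answer to a development is also a
case of rewriting a database query using a view. We take these two
connections in turn, and then record the sources of our methods.

\subsection{Explicit definitions}

That explicit definitions and interpolants admit no computable bound in
general is classical; see \citet{friedman} and \citet{gurevich}.
\citet{mundici} exhibits a short implication with only enormous
interpolants, and \citet{cc} survey the subject. It is also known that
interpolation and Beth's theorem fail over finite structures
\citep{gurevich}. \citet{dhk} study implicit definability there in relation
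to infinitary logic with finitely many variables.

These results leave open what happens for a given question, since their
authors are free to design the background theory. Here the only background
is the equation $V=R_1\cdots R_k$. We may design the answer, but it must be
invariant across all solutions of that equation, intended or not. This
restriction matters: for $RSR$ it reduces the cost to linear. What we add is
that it brings no saving for $RR$, together with the exact boundary between
the two behaviors.

\subsection{Views and queries}

In database terms, a strong answer is a first order query \emph{determined}
by the view $\phi_w$. Over finite databases, \citet{nsv} show that first
order rewritings need not exist for views given by unions of conjunctive
queries. \citet{gm} show this for a specially constructed set of conjunctive
views and a conjunctive query. On the positive side, \citet{afrati} shows
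that a chain query determined by chain views has a first order rewriting.

Our queries are arbitrary first order sentences, so our results do not
subsume those for conjunctive queries. Our view, however, is a single chain,
and two atoms suffice. We know of no earlier uncomputable lower bound or
failure of finite rewritability for such a view, and of no earlier
classification like Theorem~\ref{t:constant} or~\ref{t:varying}.

\subsection{Methods}

The structure $\fM(V)$ is the usual inverse of a conjunctive view
\citep{dg}. The idea that a root of a relation can conceal an isomorphism
comes from \citet{kutz}, who relates roots of Boolean matrices to graph
isomorphism. Lemma~\ref{l:factor} builds on two familiar facts, both
reproved in the form we need: reflexive cycles are prime Boolean matrices
\citep[see][]{dcg}, and perfect matchings determine the diagonal blocks of a
matrix \citep{dm}. Feet and corners come from \citet{cfi}. Adjoining all
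sets so that a first order sentence can count modulo two is a device of
Gurevich, which \citet{otto} adapted to show the power of invariant choice.
The step particular to this paper is the combination of
Lemmas~\ref{l:factor} and~\ref{l:root}. The first extracts a choice from any
word that repeats all its symbols. The second lets us put the marks that
guide this choice in copies that carry no information about the parity.

\section{Conclusion}

For chain questions, the bound that comes with Shan and ten Cate's
characterization either improves to a linear one or is optimal up to a
constant factor in its argument. Which case holds can be read off the word.
It also depends on whether the domain is constant, as $RRSS$ shows. On a
fixed finite domain the intermediate individuals of a chain are a limited
resource, and this is what the counting in Lemma~\ref{l:factor} exploits.

The hard answers are artificial, and we make no claim that speakers would
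produce them. They show that a question answering system restricted to
developments can be uncomputably more verbose than one that is not, even for
one fixed question about friends of friends.

Two extensions remain open. First, our chains do not use converses, so they
omit questions such as \emph{Who shares a parent with whom?}
($\q\exists z(Szx\land Szy)$). Lemma~\ref{l:root} does not apply to these.
Second, our hard answers use equality to keep the domain finite. We do not
know where the boundary lies in a language without equality.

\end{document}
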